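# Efficient Herding from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the herding model with two states, finitely many undominated actions, and conditionally i.i.d. signals that are informative but never reveal the state. Let a planner with discount factor $\delta<1$ choose how individuals act on their signals. Smith and Sørensen (1996) found that a herd still starts. It is correct if private beliefs are unbounded. If they are bounded, it is incorrect with positive chance, unless the prior already makes it optimal to herd on the correct action. That chance vanishes as $\delta\uparrow1$.

This paper gives a short, self-contained proof of these results and of the accompanying description of limit beliefs. The main step is one inequality, which says that the planner cannot gain by merging two actions. The proof covers every optimal strategy, whatever the ties or atoms.

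> *It is vain to do with more what can be done with fewer.*
> — William of Ockham

## 1. INTRODUCTION

The study of informational herding began with Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992). Individuals act in turn, each seeing a private signal and all earlier actions, and society may settle on a mistake. One might blame selfishness, since nobody is paid for what her action teaches.

Smith and Sørensen (1996), hereafter SS, showed that the problem runs deeper. In the model with two states and finitely many actions, they let a discounting planner dictate how signals map into actions. Public beliefs converge to *basins* where learning stops. The basins shrink with patience, but bad herds survive if private beliefs are bounded. This is their main theorem, stated as three propositions. I reprove all three, with the same numbering.

**The Difficulty.** Beliefs converge because they form a martingale. Actions are harder, because a planner may use an inferior action as a message. One must show that he does not go on doing so, ever more rarely, forever.

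SS first show that threshold rules are optimal. They locate limit beliefs by a stationarity theorem for Markov martingales, and treat the extreme basins by a separate Bellman estimate. They then obtain herds from an *overturning principle*, proved through upper hemicontinuity of the optimal rules.

**A Resolution.** The planner can always merge action $a$ into action $b$: whoever was to take $a$ takes $b$, and successors carry on as they would after $b$. If the two actions lead to similar beliefs, little information is lost. Now average this deviation over $b$, using the chances with which the actions are actually taken. The result is that

> *the loss from committing forever to the action just taken is at most a constant times the average distance from the new public belief to the beliefs that might have arisen.*

This bound does three jobs. Martingale increments are square summable, so the loss tends to zero, which puts the limit belief in a basin. The basins are disjoint, so a herd starts. And with bounded signals, beliefs near 0 or 1 can barely move, so the extreme basins have positive length. None of the tools of SS listed above is needed.

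**Earlier Work.** The model, the embedding in Section 3 and the three propositions belong to SS. The myopic theory is in Smith and Sørensen (2000). The closest later work is Smith and Sørensen (1997) and its published successor, Smith, Sørensen, and Tian (2021), which describe optimal behavior by *welfare indices*. The comparison of $w_a$ with $w_b$ in Lemma 2 is a weak form of their index rule, and Dow (1991) is an antecedent. As I recall those later proofs, they still reach herds through an overturning lemma. I have not rechecked them, so my detailed comparison is with the 1996 text.

Bounding the cost of experimentation by the movement of the belief martingale is an idea I know from Rosenberg, Solan, and Vieille (2009), who study players maximizing their own payoffs. Claim A.2 adapts the monotonicity argument of SS. Claim A.5 uses the familiar device of testing first and exploiting later, as in Aghion, Bolton, Harris, and Jullien (1991). The contribution here is the averaged merging inequality and its three uses.

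**Overview.** Section 2 gives the model, and Section 3 casts the planner as an experimenter. Section 4 proves the inequality and derives the propositions. Section 5 concludes. The appendix proves that optimal strategies exist and describes the basins.

## 2. OBSERVATIONAL LEARNING MODEL

**Information.** The state $\theta$ is $H$ or $L$. Every belief is a probability of $H$, and the prior is $\pi_0\in(0,1)$. Individual $n=1,2,\dots$ has a *private belief* $\sigma_n\in(0,1)$. Given $\theta$, these are i.i.d. with law $\mu^\theta$. The two laws are distinct and mutually absolutely continuous, with
$$\frac{d\mu^H}{d\mu^L}(\sigma)=\frac{\sigma}{1-\sigma}.$$
Private beliefs are *bounded* if their common support lies in $(0,1)$, and *unbounded* if it contains both 0 and 1.

**Actions and Payoffs.** Individual $n$ takes an action $a_n\in A=\{1,\dots,M\}$, where $M\ge2$, and earns $u(a_n,\theta)$. Normalize payoffs to lie in $[0,1]$, and write
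$$\bar u_a(\pi)=\pi u(a,H)+(1-\pi)u(a,L).$$
SS assume that no action is dominated. I use only two consequences of this. First, the affine functions $\bar u_a$ are distinct. Second, action 1 is uniquely best in state $L$ and action $M$ is uniquely best in state $H$. Call these actions *correct*, and let $c\in(0,1]$ be the least loss from an incorrect action in either state.

**Observational Learning as a Stochastic Process.** Only actions are publicly observed. The *public belief* is $\pi_n=P(H\mid a_1,\dots,a_n)$. The following facts hold however the actions are chosen.

**Lemma 1** *The martingale $\pi_n$ converges a.s. to $\pi_\infty=P(H\mid a_1,a_2,\dots)$. Moreover, $E\pi_\infty=\pi_0$ and $\sum_{n\ge1}E(\pi_n-\pi_{n-1})^2\le1$. For every Borel set $S$,*
$$P(\theta=H,\ \pi_\infty\in S)=E\big[\pi_\infty\mathbf 1_{\{\pi_\infty\in S\}}\big],\tag{1}$$
*and likewise for $L$ with weight $1-\pi_\infty$.*

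*Proof:* These are Lévy's upward theorem, the orthogonality of martingale increments (see Williams (1991) for both), and the definition of conditional probability. $\square$

## 3. THE PLANNER AS EXPERIMENTER

The planner sees no signals. Instead, he hands each individual a *rule* $x$, a measurable map from private beliefs to lotteries over $A$. The rule is an experiment whose outcome is the action. Action $a$ has chance $\psi(a|\theta)=\int x(\sigma)(a)\,\mu^\theta(d\sigma)$ in state $\theta$. At public belief $\pi$, its unconditional chance and the belief it leads to are
$$p_a=\pi\psi(a|H)+(1-\pi)\psi(a|L),\qquad q_a=\pi\psi(a|H)/p_a.$$
Sums over actions run over those with $p_a>0$. Note that $\sum_a p_aq_a=\pi$.

A *strategy* $s$ assigns a rule to every finite action history. Given a discount factor $\delta\in[0,1)$, its payoff from prior $\pi\in[0,1]$ and the planner's value are
$$U_s(\pi)=(1-\delta)\sum_{n\ge1}\delta^{n-1}E\,u(a_n,\theta),\qquad v(\pi)=v(\pi,\delta)=\max_sU_s(\pi).$$
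The maximum is attained (Claim A.1). Each $U_s$ is an affine map from $[0,1]$ to $[0,1]$, and so has slope at most 1 in absolute value. Hence *$v$ is convex and 1-Lipschitz*.

Split $s$ into its first rule and its continuation $s_a$ after each action $a$, and put
$$w_a=(1-\delta)\bar u_a+\delta U_{s_a}.$$
This too is affine and 1-Lipschitz. Signals are conditionally independent, so $w_a(1)$ and $w_a(0)$ are the payoffs in states $H$ and $L$ once $a$ is taken, whichever signal led to it. Therefore
$$U_s(\pi)=\sum_a\big[\pi\psi(a|H)\,w_a(1)+(1-\pi)\psi(a|L)\,w_a(0)\big]=\sum_ap_aw_a(q_a).\tag{2}$$

Call $s$ *optimal at $\pi$* if, initially and after every history of positive probability, its continuation attains $v$ at the current public belief. For $\delta>0$, (2) shows that this follows from $U_s(\pi)=v(\pi)$. For $\delta=0$, it is the usual selfish behavior. An optimal strategy satisfies
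$$v(\pi)=\sum_ap_aw_a(q_a),\qquad w_a(q_a)=(1-\delta)\bar u_a(q_a)+\delta v(q_a).\tag{3}$$

Finally, define the *shortfall* and the *basin* of action $m$ by
$$g_m=v-\bar u_m,\qquad J_m(\delta)=\{\pi\in[0,1]:g_m(\pi)=0\}.$$
Taking $m$ forever earns $\bar u_m$. So $g_m\ge0$, and $J_m(\delta)$ is the set of beliefs at which doing so is optimal.

## 4. PATIENCE

### 4.1 The Merging Inequality

**Lemma 2 (Merging)** *If $s$ is optimal at $\pi$ and $p_a>0$, then*
$$(1-\delta)\,g_a(q_a)\ \le\ 2\sum_bp_b\,|q_a-q_b|.$$

*Proof:* Let $d=\sum_bp_b|q_a-q_b|$, and take any $b$ with $p_b>0$. Change the first rule so that $b$ is taken whenever $a$ would have been, and keep all continuations. By (2), the payoff changes by $p_a[w_b(q_a)-w_a(q_a)]$, which cannot be positive. Thus
$$w_a(q_a)\ \ge\ w_b(q_a)\ \ge\ w_b(q_b)-|q_a-q_b|.$$
Averaging with weights $p_b$ and using (3) gives $w_a(q_a)\ge v(\pi)-d$. Also $v(q_a)\le v(\pi)+|q_a-\pi|\le v(\pi)+d$. Subtract, and note that $v(q_a)-w_a(q_a)=(1-\delta)g_a(q_a)$ by (3). $\square$

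The right side does not involve $1/p_a$. So the bound restrains an action however rarely it is used.

**Lemma 3 (Vanishing Shortfall)** *Under any optimal strategy,*
$$E\sum_{n\ge1}g_{a_n}(\pi_n)^2\le\frac{8}{(1-\delta)^2}.$$
*Almost surely, $\pi_\infty\in J_m(\delta)$ for every action $m$ taken infinitely often.*

*Proof:* Condition on the first $n-1$ actions and put $\pi=\pi_{n-1}$. Then $(a_n,\pi_n)=(a,q_a)$ with chance $p_a$. By Lemma 2 and Jensen's inequality,
$$(1-\delta)^2\sum_ap_a\,g_a(q_a)^2\ \le\ 4\sum_{a,b}p_ap_b(q_a-q_b)^2\ =\ 8\sum_ap_a(q_a-\pi)^2.$$
Take expectations, sum over $n$, and apply Lemma 1. This gives the bound, and hence $g_{a_n}(\pi_n)\to0$ a.s. If $a_n=m$ infinitely often, continuity of $g_m$ gives $g_m(\pi_\infty)=0$. $\square$

### 4.2 The Patient Experimenter

In what follows, $\delta\in[0,1)$ and the planner uses any optimal strategy. Limits as $\delta\uparrow1$ are for a fixed prior, and hold however the optimal strategies are selected.

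**Proposition 1 (Absorbing Basins)** *The basins $J_m(\delta)$ are disjoint, possibly empty, closed intervals. At $\pi\in J_m(\delta)$, it is optimal to induce action $m$ regardless of the signal.*

- *The limit belief $\pi_\infty$ lies in $J_1(\delta)\cup\dots\cup J_M(\delta)$ a.s.*
- *If private beliefs are unbounded, then $J_1(\delta)=\{0\}$, $J_M(\delta)=\{1\}$, and the other basins are empty.*
- *If private beliefs are bounded, then $J_1(\delta)=[0,\underline\pi(\delta)]$ and $J_M(\delta)=[\bar\pi(\delta),1]$, with $0<\underline\pi(\delta)<\bar\pi(\delta)<1$. Every basin weakly shrinks as $\delta$ rises. For $\delta$ near 1, only $J_1(\delta)$ and $J_M(\delta)$ are nonempty, and $\underline\pi(\delta)\to0$ and $\bar\pi(\delta)\to1$ as $\delta\uparrow1$.*

*Proof:* Some action is taken infinitely often, so Lemma 3 gives the first bullet. Optimality of $m$ on $J_m(\delta)$ holds by definition. The shape of the basins is established in Claims A.2–A.5. $\square$

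The optimal rule on a basin need not be unique. Let $\delta=0$, let two actions pay 1 for matching the state and 0 otherwise, and let $\sigma\in\{1/3,2/3\}$. At $\pi=1/3$, it is optimal both to ignore the signal and to follow it. SS invoke uniqueness in proving their overturning principle. Nothing here depends on it.

**Proposition 2 (Convergence of Beliefs)**

- *If private beliefs are unbounded, then a.s. $\pi_\infty=1$ in state $H$ and $\pi_\infty=0$ in state $L$.*
- *If they are bounded, learning is incomplete: $0<\pi_\infty<1$ a.s. Unless $\pi_0\in J_M(\delta)$, we have $P(\pi_\infty\notin J_M(\delta)\mid H)>0$.*
- *If they are bounded, $P(\pi_\infty\notin J_M(\delta)\mid H)\to0$ as $\delta\uparrow1$.*

*The last two bullets also hold with $L$ and $J_1$ in place of $H$ and $J_M$.*

*Proof:* With unbounded beliefs, $\pi_\infty\in\{0,1\}$ by Proposition 1. By (1), the value 0 has probability zero in state $H$, and likewise the value 1 in state $L$.

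With bounded beliefs, Claim A.4 gives $0<\pi_\infty<1$. By (1),
$$\pi_0\,P(\pi_\infty\notin J_M(\delta)\mid H)=E\big[\pi_\infty\mathbf 1_{\{\pi_\infty<\bar\pi(\delta)\}}\big].$$
If $\pi_0\notin J_M(\delta)$, then $E\pi_\infty=\pi_0<\bar\pi(\delta)$. The event on the right then has positive probability, so the expectation is positive. For $\delta$ near 1, that event a.s. entails $\pi_\infty\in J_1(\delta)$, so the expectation is at most $\underline\pi(\delta)$, which tends to 0. State $L$ is symmetric. $\square$

### 4.3 Forward-Looking Informational Herding

A *herd* on $m$ starts if $a_n=m$ for all large $n$.

**Proposition 3 (Convergence of Actions)**

- *If private beliefs are unbounded, a herd on the correct action starts a.s.*
- *If they are bounded, a herd on some action starts a.s. Unless $\pi_0\in J_M(\delta)$, it is on an action other than $M$ with positive chance in state $H$.*
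- *If they are bounded, the chance of an incorrect herd vanishes as $\delta\uparrow1$.*

*Proof:* The basins are disjoint. So by Lemma 3, almost surely exactly one action is taken infinitely often, namely the one whose basin contains $\pi_\infty$. A herd starts on that action, and each bullet now follows from the corresponding bullet of Proposition 2. $\square$

**Counting Switches.** Lemma 3 yields more: the *expected* number of $n$ with $a_{n+1}\neq a_n$ is finite. By disjointness and compactness, some $\gamma>0$ has $g_a+g_b\ge\gamma$ on $[0,1]$ for all $a\ne b$. Each $g_b$ is 2-Lipschitz, so a switch requires
$$\gamma\le g_{a_n}(\pi_n)+g_{a_{n+1}}(\pi_{n+1})+2|\pi_{n+1}-\pi_n|.$$
The expected squares of all three terms are summable, by Lemmas 1 and 3. For selfish individuals with two actions, Hann-Caruthers, Martynov, and Tamuz (2018) already bound the number of switches.

## 5. CONCLUSION

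An inferior action is worth taking only for what it tells successors. A bounded martingale can move only so much, and so the planner eventually stops paying for such messages. Lemma 2 makes this precise without solving for the optimal rule.

For the same reason, the argument says nothing about the form of that rule. Threshold structure and transfers are separate matters, as are the strict shrinkage and contrarianism results of Smith, Sørensen, and Tian (2021). The long-run theorem of SS needs none of them.

## A. APPENDIX

### A.1 Preliminary

**Claim A.1 (Existence)** *An optimal strategy exists at every $\pi\in[0,1]$.*

*Proof:* The rules form a bounded, closed, convex subset of $L^2(\mu^H+\mu^L)^M$. This set is weakly compact, and each $\psi(a|\theta)$ is weakly continuous on it. The strategies form a product of copies of this set, and so are compact. Each period's expected payoff is a polynomial in finitely many of the $\psi$'s, and the discounted series converges uniformly. So $U_s(\pi)$ is continuous in $s$ and has a maximum. This suffices for $\delta>0$. For $\delta=0$, use a myopically best rule after every history. $\square$

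### A.2 Proof of Proposition 1

**Claim A.2 (Inclusion)** *If $0\le\delta<\delta'<1$, then $J_m(\delta')\subseteq J_m(\delta)$.*

*Proof:* Follow a strategy that is optimal at $\pi$ for $\delta$. Let $V_n=E\,v(\pi_n,\delta)$ and $y_n=E\,u(a_n,\theta)=E\,\bar u_{a_n}(\pi_n)$. Then $y_n\le V_n$, so (3) gives
$$V_{n-1}=(1-\delta)y_n+\delta V_n\le(1-\delta')y_n+\delta'V_n.$$
Iterating, $v(\pi,\delta)=V_0\le(1-\delta')\sum_{n\ge1}(\delta')^{n-1}y_n\le v(\pi,\delta')$. The inclusion follows from $\bar u_m\le v(\cdot,\delta)\le v(\cdot,\delta')$. $\square$

**Claim A.3 (Basins)** *The basins are disjoint closed intervals, with $0\in J_1(\delta)$ and $1\in J_M(\delta)$. With unbounded private beliefs, no basin meets $(0,1)$.*

*Proof:* Each basin is the zero set of a nonnegative, continuous, convex function, and so is a closed interval. Since $v(0)=u(1,L)$ and $v(1)=u(M,H)$, the point 0 lies only in $J_1(\delta)$, and the point 1 only in $J_M(\delta)$.

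Now let $\pi\in J_m(\delta)\cap(0,1)$, and let $\rho=\pi\sigma/[\pi\sigma+(1-\pi)(1-\sigma)]$ be the posterior after one signal. By Claim A.2, $\pi\in J_m(0)$, so
$$E\max_a\bar u_a(\rho)=v(\pi,0)=\bar u_m(\pi)=E\,\bar u_m(\rho).$$
Thus $m$ is myopically best at almost every $\rho$. No two actions can share this property, because $\rho$ is not a.s. constant and distinct affine functions agree at no more than one point.

With unbounded beliefs, no action has the property. For $\rho$ is with positive chance so near 0 that only action 1 is best, and with positive chance so near 1 that only action $M$ is best. $\square$

**Claim A.4 (Bounded Beliefs)** *Suppose $1/B\le d\mu^H/d\mu^L\le B$, and put $\eta=(1-\delta)c/(4B)$. Then $[0,\eta)\subseteq J_1(\delta)$, and under any optimal strategy $\pi_n\ge\min\{\pi_0,\eta/B\}$ a.s. for all $n$. The mirror statements hold near 1.*

*Proof:* Under any rule, $p_a/B\le\psi(a|H)\le Bp_a$, and so $\pi/B\le q_a\le B\pi$. Suppose an optimal strategy at $\pi$ has $p_a>0$ for some $a\ne1$. Then
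$$g_a(q_a)\ge\bar u_1(q_a)-\bar u_a(q_a)\ge c(1-q_a)-q_a\ge c-2B\pi.$$
All the $q_b$ lie in $[0,B\pi]$, so Lemma 2 gives $(1-\delta)(c-2B\pi)\le2B\pi$. This forces $\pi\ge\eta$.

Hence at any $\pi<\eta$, every optimal strategy takes action 1 for sure. The belief stays put, so action 1 is taken forever and $\pi\in J_1(\delta)$. From any $\pi\ge\eta$, the next belief is at least $\eta/B$. The lower bound on $\pi_n$ follows by induction. Exchanging the states gives the mirror statements. $\square$

Claims A.3 and A.4 together give the stated form of $J_1(\delta)$ and $J_M(\delta)$ for bounded beliefs.

**Claim A.5 (Limiting Patience)** *For $\delta$ near 1, $J_m(\delta)$ is empty whenever $1<m<M$. As $\delta\uparrow1$, $\max J_1(\delta)\to0$ and $\min J_M(\delta)\to1$.*

*Proof:* Let $f(\pi)=\pi u(M,H)+(1-\pi)u(1,L)$ be the full-information payoff, and let $\varepsilon(\delta)=\max_\pi[f(\pi)-v(\pi,\delta)]\ge0$. Choose a set $S$ with $\mu^H(S)\ne\mu^L(S)$.

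Let each of the first $N$ individuals take action $M$ if her signal is in $S$, and action 1 otherwise. Then let everyone take the action that is correct in the state whose $\mu^\theta(S)$ is nearer the observed frequency of $M$. By the weak law of large numbers, this errs with chance at most $e_N$ in each state, where $e_N\to0$. So $v\ge\delta^N(1-e_N)f$, and $\varepsilon(\delta)\le1-\delta^N(1-e_N)$. Letting $\delta\uparrow1$ and then $N\to\infty$ shows that $\varepsilon(\delta)\to0$.

For $\pi\in J_m(\delta)$,
$$\varepsilon(\delta)\ \ge\ f(\pi)-\bar u_m(\pi)\ \ge\ c(1-\pi)\mathbf 1_{\{m\ne1\}}+c\pi\,\mathbf 1_{\{m\ne M\}}.$$
So the middle basins are empty once $\varepsilon(\delta)<c$, while $J_1(\delta)\subseteq[0,\varepsilon(\delta)/c]$ and $J_M(\delta)\subseteq[1-\varepsilon(\delta)/c,1]$. $\square$
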